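# A Centered Reduced Jacobian Method with Polynomial Iteration Bounds under Lipschitz Gradients and Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The reduced Jacobian method of El Maghri and Elboulqe minimizes several objectives under linear constraints. Its convergence theorem is asymptotic and requires nondegeneracy. We propose a centered variant, started from a positive feasible point, which still uses only basis pivots and small convex programs whose size is set by the number of objectives. For continuously differentiable objectives, it decreases all of them at each iteration, and its accumulation points are Pareto KKT-stationary, even on degenerate polyhedra. Our main result is quantitative. If the gradients are Lipschitz and the initial level set is bounded, the method attains the classical rates of the projected gradient method in the nonconvex, convex and strongly convex cases, up to a factor $O(mn^2)$ and additive logarithmic terms, for $n$ variables and $m$ equations. No condition measure of the constraint matrix enters these bounds. For affine objectives, the iteration bound is polynomial in $n$ and logarithmic in the accuracy. Two examples with three variables show that the original method has no such bounds.

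**Keywords** Multiobjective optimization · Reduced gradient method · Pareto KKT-stationarity · Iteration complexity · Degeneracy

**Mathematics Subject Classification** 90C29 · 90C30 · 90C52 · 90C60

## 1 Introduction

Decision problems often involve several conflicting criteria and linear constraints on the resources. No point then minimizes all the criteria, and one looks for Pareto optima. Multiobjective descent methods do so without weights fixed in advance, by improving every criterion at every step.

This line of research began with the steepest descent method of Fliege and Svaiter [1] and the projected gradient method of Graña Drummond and Iusem [2]. Tanabe et al. [3] established convergence rates for the proximal gradient method, which contains the projected one. These rates do not depend on the conditioning of the constraints, but each iteration solves a quadratic program over the whole feasible polyhedron. Conditional gradient methods solve a linear program instead, and their classical linear rates depend on condition measures of the polytope (see [4]).

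Wolfe's reduced gradient method [5] avoids both subproblems by eliminating basic variables. El Maghri and Elboulqe [6] extended it to several objectives as the reduced Jacobian method (RJM). Their main result [6, Theorem 4.1] states that, on a nondegenerate polyhedron, the objectives decrease strictly and all accumulation points are Pareto KKT-stationary. They later observed that the proof also needs a hypothesis on the chosen bases, the *basis property* (see [8, Sect. 5.2]). They further gave a variant with convergence of the whole sequence for quasiconvex objectives [7], and an extension to nonlinear constraints [8]. These results are asymptotic, and we know of no iteration bound for these methods.

For a single objective, first-order barrier methods have complexity bounds and need no optimization over the polyhedron [9–11]. However, they decrease a penalized function rather than the objective, so they do not provide the descent property of [6, Theorem 4.1].

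In this paper, we introduce a *centered reduced Jacobian method* (CRJM), started from a positive feasible point. It satisfies the conclusions of [6, Theorem 4.1] without nondegeneracy or the basis property (Theorem 4.1). Our main result is Theorem 4.2. For $L$-Lipschitz gradients, a bounded initial level set and a fixed Armijo constant, accuracy $\varepsilon$ is reached within
$$O\big(mnH+mn^2\,\mathcal N(\varepsilon)\big)$$
iterations, where $\mathcal N(\varepsilon)$ is as follows.

| Objectives | Accuracy measure | $\mathcal N(\varepsilon)$ |
|---|---|---|
| nonconvex | stationarity gap $\Phi$ | $\Delta_0/\varepsilon$ |
| convex | efficiency gap $\Delta$ | $LD^2/\varepsilon+\ln(\Delta_0/\varepsilon)$ |
| $\mu$-strongly convex | efficiency gap $\Delta$ | $(L/\mu)\ln(\Delta_0/\varepsilon)$ |
| affine | efficiency gap $\Delta$ | $\ln(\Delta_0/\varepsilon)$ |

Here $\Delta_0$ is the initial efficiency gap, $D$ is the diameter of the level set, and $H\le n\ln(R/\min_i x_i^0)$, where $R$ bounds the coordinates on that set. The algorithm knows none of these constants, nor $\varepsilon$, and it is the same in the four cases.

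Several ingredients are borrowed. Scaling by the variables is due to Dikin [12], and Tseng [13] applied it in the space of nonbasic variables. Barnes, Chopra and Jensen [14] used centering steps to make affine scaling polynomial for linear programs. Bases with bounded tableau go back to Knuth [15], and Proposition 3.2 adapts the ellipsoid estimate for analytic centers [16]. The two gaps, and their use for deriving rates, come from [3]. The new ingredient is a search over a truncation level of the scaling. It stops where centering becomes possible or where the Armijo test fails, and it lets us center while strictly decreasing all the nonlinear objectives.

## 2 Multiobjective Descent Measures

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m<n$, and let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$. Given $F=(f_1,\dots,f_r)$ of class $\mathcal C^1$ on $S$, with Jacobian $JF$, we consider
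$$\text{(MOP)}\qquad \text{Min } F(x)\quad\text{subject to}\quad x\in S .$$
Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $e=(1,\dots,1)\in\mathbb R^r$.

We assume that $S^\circ=\{x\in S:x>0\}$ is nonempty. This holds under the nondegeneracy assumption of [6]: take a point with positive basic variables and raise the nonbasic ones slightly. In general, one first deletes the variables that vanish on all of $S$.

For $x,y\in S$ and $\rho\in\,]0,+\infty]$, put
$$\ell(x,y)=\min_j\nabla f_j(x)\cdot(x-y),\qquad \theta(x,\rho)=\sup\{\ell(x,y):y\in S,\ \|y-x\|\le\rho\}\ge0 .$$
By [6, Theorem 2.1], $x$ is *Pareto KKT-stationary* (briefly, stationary) iff $\ell(x,y)\le0$ for all $y\in S$. Such a point is weakly efficient if $F$ is convex, and efficient if $F$ is strictly convex. Since $\ell(x,x+s(y-x))=s\,\ell(x,y)$ for $s\in[0,1]$, we have
$$\ell(x,y)\le\max\big(1,\|y-x\|/\rho\big)\,\theta(x,\rho)\qquad(\forall y\in S).\tag{1}$$
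In particular, $\theta(x,\rho)>0$ at every nonstationary point.

The quantitative results use the following hypothesis, in which $x^0$ is the starting point.

**(L)** Each $\nabla f_j$ is Lipschitz on $S$ with constant $L\ge0$, and $\Omega=\{x\in S:F(x)\le F(x^0)\}$ is bounded.

We then write $D$ for the diameter of $\Omega$ and $R=\max_{x\in\Omega}\|x\|_\infty$. As in [3], define the *stationarity gap* and the *efficiency gap*:
$$\Phi(x)=\sup_{y\in S}\Big\{\ell(x,y)-\frac L2\|y-x\|^2\Big\},\qquad \Delta(x)=\sup_{y\in S}\,\min_j\big(f_j(x)-f_j(y)\big).$$
The first vanishes exactly at stationary points, and the second exactly at weakly efficient points. For $r=1$ and $L>0$, $2L\Phi$ is the constrained analogue of the squared gradient norm. For $x\in\Omega$, the supremum defining $\Delta(x)$ is attained in the compact set $\Omega$, because the other points give negative values. The descent lemma gives $0\le\Phi\le\Delta$.

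**Lemma 2.1** *Assume (L) and let $x\in\Omega$.*

(i) *If $0<\theta(x,\rho)\le cL\rho^2$ with $c\ge2$ and $\rho<+\infty$, then $\Phi(x)\le\frac c2\,\theta(x,\rho)$.*

(ii) *If $F$ is convex and $\Delta(x)>0$, then $\Phi(x)\ge\dfrac{\Delta(x)^2}{2(\Delta(x)+LD^2)}$.*

(iii) *If each $f_j$ is $\mu$-strongly convex on $S$, with $0<\mu\le L$, then $\Phi(x)\ge\frac\mu L\Delta(x)$. If $F$ is affine and $L=0$, then $\Phi(x)=\Delta(x)$.*

*Proof* (i) Write $\theta=\theta(x,\rho)$ and $s=\|y-x\|$. By (1), $\ell(x,y)-Ls^2/2$ is at most $\theta$ if $s\le\rho$. Otherwise it is at most $s\theta/\rho-Ls^2/2\le\theta^2/(2L\rho^2)\le c\theta/2$.

(ii) Let $y\in\Omega$ attain $\Delta(x)$. Testing $\Phi(x)$ at $x+s(y-x)$ gives
$$\Phi(x)\ge s\Big(\ell(x,y)-\frac{sL}2\|y-x\|^2\Big)\qquad(0\le s\le1).\tag{2}$$
By convexity, $\ell(x,y)\ge\Delta(x)$. Take $s=\Delta(x)/(\Delta(x)+LD^2)$, for which $sLD^2\le\Delta(x)$.

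(iii) Strong convexity gives $\ell(x,y)-\frac\mu2\|y-x\|^2\ge\Delta(x)$. Take $s=\mu/L$ in (2). The affine case follows from the definitions. □

## 3 CRJM Strategy

Throughout this section, $x\in S^\circ$ is fixed, and $h(x)=-\sum_i\ln x_i$.

### 3.1 Scaled Reduced Jacobian

To a *scale* $\tau\in\,]0,\|x\|_\infty]$ we associate
$$w_i=\min(x_i,\tau),\qquad W=\operatorname{diag}(w_1,\dots,w_n).$$
A basis is a set $B$ of $m$ indices with $A_B$ invertible, and $N$ denotes its complement. We call $B$ *dominant* if all the entries of $T=W_B^{-1}A_B^{-1}A_NW_N$ lie in $[-2,2]$. The next lemma is classical (cf. [15]).

**Lemma 3.1** *A dominant basis can be computed in $O(m^2n\log 2m)$ arithmetic operations.*

*Proof* Process the rows of $AW$ in order. Divide the current row by an entry of largest modulus, and eliminate the corresponding column from the later rows. The resulting matrix $C$ has entries in $[-1,1]$, and its pivot columns form a basis with $|\det C_B|=1$.

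For any basis, $T=C_B^{-1}C_N$. While some $|T_{il}|>2$, exchange $i\in B$ with $l\in N$. By Cramer's rule, this multiplies $|\det C_B|$ by $|T_{il}|$. By Hadamard's inequality, $|\det C_B|\le m^{m/2}$. Hence there are at most $\frac m2\log_2m$ exchanges, each of cost $O(mn)$. □

Fix a dominant basis, and let $U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N$ be the reduced Jacobian. With the rows ordered as $(B,N)$, define
$$Z=\begin{bmatrix}-A_B^{-1}A_NW_N\\ W_N\end{bmatrix},\qquad V=JF(x)Z=U_N(x)W_N,\qquad g=Z^{\mathrm T}\nabla h(x).$$
The range of $Z$ is $\ker A$, and $W^{-1}Zz=(-Tz,z)$. Bounding $T$ by its Frobenius norm, we get
$$\|z\|\le\|W^{-1}Zz\|\le\sqrt\Gamma\,\|z\|,\qquad \Gamma:=1+4m(n-m).\tag{3}$$

### 3.2 CRJM Direction

Let $\Lambda$ be the unit simplex of $\mathbb R^r$. We use two differentiable convex programs, in $r+1$ and $r$ variables:
$$(\mathcal P_{x,\tau})\quad \underset{\lambda\in\Lambda,\ \nu\ge0}{\text{Min}}\ \|V^{\mathrm T}\lambda+\nu g\|^2+\nu^2,\qquad\qquad (\mathcal Q_{x,\tau})\quad \underset{\eta\in\mathbb R^r_+}{\text{Min}}\ \|V^{\mathrm T}\eta+g\|^2 .$$
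Each amounts to projecting the origin on a polyhedron, so they have solutions $(\lambda,\nu)$ and $\eta$. Denote the optimal values by $\sigma^2$ and $\chi^2$, with $\sigma,\chi\ge0$. When the denominators are nonzero, put
$$p=-\frac{V^{\mathrm T}\lambda+\nu g}{\sigma},\qquad q=-\frac{V^{\mathrm T}\eta+g}{\chi}.$$

**Lemma 3.2** (i) *For every $z\in\mathbb R^{n-m}$,*
$$\min_j(-Vz)_j\le\sigma\big(\|z\|+\max(0,g\cdot z)\big).$$
*If $Vz\le0$, then also $-g\cdot z\le\chi\|z\|$.*

(ii) *If $\sigma>0$, then $\|p\|\le1$, $Vp\le-\sigma e$ and $g\cdot p\le1$.*

(iii) *If $\chi>0$, then $\|q\|=1$, $Vq\le0$ and $g\cdot q=-\chi$.*

(iv) *$\sigma=0$ iff $x$ is stationary.*

*Proof* (i) We have
$$\min_j(-Vz)_j\le-\lambda\cdot Vz=-(V^{\mathrm T}\lambda+\nu g)\cdot z+\nu\,g\cdot z,$$
and both $\|V^{\mathrm T}\lambda+\nu g\|$ and $\nu$ are at most $\sigma$. If $Vz\le0$, then $-g\cdot z\le-(V^{\mathrm T}\eta+g)\cdot z\le\chi\|z\|$.

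(ii) Let $v=V^{\mathrm T}\lambda+\nu g$, so that $\|v\|\le\sigma$. The first-order optimality condition reads
$$v\cdot(V^{\mathrm T}\lambda'+\nu'g)+\nu\nu'\ge\sigma^2\qquad(\forall\lambda'\in\Lambda,\ \forall\nu'\ge0).$$
Taking $\nu'=0$ and the vertices of $\Lambda$ gives $Vv\ge\sigma^2e$. Letting $\nu'\to+\infty$ gives $-g\cdot v\le\nu\le\sigma$.

(iii) For $v=V^{\mathrm T}\eta+g$, optimality means $Vv\ge0$ and $\eta\cdot Vv=0$. Hence $g\cdot v=\|v\|^2=\chi^2$.

(iv) If $\sigma=0$, then (i) gives $\ell(x,y)\le0$ for all $y\in S$. If $\sigma>0$, then $JF(x)Zp<0$, and $Zp$ is a feasible direction because $x>0$. □

We call the scale $\tau$, with its chosen basis, *centered* if $\chi\le1/2$. At a nonstationary point, the CRJM direction is
$$d=Zz,\qquad z=\begin{cases}p,&\text{if }\tau\text{ is centered},\\ p+4q,&\text{else.}\end{cases}\tag{4}$$
Let $u^j_N$ and $u^0_N$ be the reduced gradients of $f_j$ and $h$. At a centered scale, (4) gives
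$$d_i=-\frac{\min(x_i,\tau)^2}{\sigma}\Big(\sum_{j=1}^r\lambda_ju_i^j+\nu u_i^0\Big)\qquad(i\in N).$$
As in [6], this is a weighted combination of reduced gradients, with $h$ as one more criterion. Put
$$\bar t=\frac1{50\Gamma},\qquad \gamma=\begin{cases}3/2,&\text{if }\tau\text{ is centered},\\-1/2,&\text{else.}\end{cases}$$

**Proposition 3.1** *Let $x$ be nonstationary. Then,*

(i) *$Ad=0$, $JF(x)d\le-\sigma e<0$ and $\|d\|\le5\sqrt\Gamma\,\tau$;*

(ii) *$x+\bar td\ge x/2$ and $h(x+\bar td)\le h(x)+\gamma\bar t$;*

(iii) *every scale $\tau\le\min_ix_i/(2\sqrt{n\Gamma})$ is centered.*

*Proof* (i) Use Lemma 3.2(ii)–(iii) and (3), with $\|z\|\le5$ and $w_i\le\tau$.

(ii) Let $a_i=\bar td_i/x_i$. Since $w_i\le x_i$, (3) gives $\|a\|^2\le25\Gamma\bar t^{\,2}=\bar t/2\le1/4$. This proves the first inequality. Since $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$,
$$h(x+\bar td)-h(x)\le\bar t\,(g\cdot z+1/2).$$
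Finally, $g\cdot z\le1$ at a centered scale, and $g\cdot z\le1-4\chi<-1$ otherwise.

(iii) Taking $\eta=0$ and using (3), we obtain
$$\chi\le\|g\|=\|(W^{-1}Z)^{\mathrm T}W\nabla h(x)\|\le\sqrt{n\Gamma}\,\tau/\min_ix_i.\qquad\square$$

### 3.3 Directions at a Centered Scale

The next result is the key estimate. Once a scale is centered, the reduced direction achieves a fixed fraction of the best linearized descent over a ball in $S$. The same fraction is achieved at every larger scale, centered or not.

**Proposition 3.2** *Let $\tau$ be centered. Put $\rho=\sqrt n\,\tau$ if $\tau<\|x\|_\infty$, and $\rho=+\infty$ if $\tau=\|x\|_\infty$. Let $\sigma'$ be the value of $\sigma$ at any scale $\tau'\ge\tau$, with any dominant basis. Then*
$$\theta(x,\rho)\le7n\,\sigma'.$$

*Proof* Let $y\in S$ satisfy $\|y-x\|\le\rho$ and $\ell(x,y)>0$. Write $s=y-x=Zz$, so that $Vz<0$. Since $y\ge0$, we have $s_i/x_i\ge-1$. Therefore
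$$\frac{|s_i|}{w_i}\le\frac{s_i}{x_i}+2\quad\text{if }x_i\le\tau,\qquad\quad\frac{|s_i|}{w_i}\le\frac{s_i}{x_i}+2+\frac{|s_i|}\tau\quad\text{if }x_i>\tau .$$
The second case does not occur if $\tau=\|x\|_\infty$. If $\tau<\|x\|_\infty$, then $\|s\|_1/\tau\le\sqrt n\,\rho/\tau=n$. Moreover, by Lemma 3.2(i) and (3),
$$\sum_i\frac{s_i}{x_i}=-g\cdot z\le\frac12\|z\|\le\frac12\|W^{-1}s\|_1 .$$
Summing over $i$ yields $\|W^{-1}s\|_1\le\frac12\|W^{-1}s\|_1+3n$, that is, $\|W^{-1}s\|_1\le6n$.

Now use primes for the objects at scale $\tau'$, and write $s=Z'z'$. Since $w'\ge w$,
$$\|z'\|\le\|W'^{-1}s\|\le6n,\qquad g'\cdot z'=-\sum_i\frac{s_i}{x_i}\le n .$$
Lemma 3.2(i) then gives $\ell(x,y)=\min_j(-V'z')_j\le7n\sigma'$. □

## 4 CRJM Algorithm

### 4.1 Multiobjective Scale and Stepsize

Fix $\beta\in\,]0,1[$ and consider the Armijo condition of [1]:
$$F(x+td)<F(x)+\beta t\,JF(x)d.\tag{5}$$
A scale *passes* if its direction (4) satisfies (5) at $t=\bar t$, and *fails* otherwise. It is *short* if it is centered and passes. Put
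$$\omega(x,s)=\max\{\|\nabla f_j(\xi)-\nabla f_j(x)\|:\ 1\le j\le r,\ \xi\in S,\ \|\xi-x\|\le s\}.$$

**Lemma 4.1** *Let $x\in S^\circ$ be nonstationary.*

(i) *Suppose that $\tau<\|x\|_\infty$ is centered and that a scale $\tau'\in[\tau,2\tau]$ fails. Then, with $\rho=\sqrt n\,\tau$,*
$$(1-\beta)\,\frac{\theta(x,\rho)}{\rho}\le70\sqrt{n\Gamma}\ \omega\Big(x,\frac{\rho}{5\sqrt{n\Gamma}}\Big).\tag{6}$$
*If moreover (L) holds and $x\in\Omega$, then $L>0$ and*
$$\Phi(x)\le\frac{7\,\theta(x,\rho)}{1-\beta}\le\frac{98\,nL\tau^2}{(1-\beta)^2}.\tag{7}$$

(ii) *All sufficiently small scales are short.*

*Proof* (i) Let $d'$ be the direction at scale $\tau'$, and let $j$ violate (5). By the mean value theorem, some $\xi\in[x,x+\bar td']\subset S$ satisfies
$$(\nabla f_j(\xi)-\nabla f_j(x))\cdot d'\ge-(1-\beta)\nabla f_j(x)\cdot d'\ge(1-\beta)\sigma'\ge\frac{(1-\beta)\,\theta(x,\rho)}{7n},$$
where we used Propositions 3.1(i) and 3.2. Since $\|d'\|\le10\sqrt\Gamma\tau$ and $\|\xi-x\|\le\tau/(5\sqrt\Gamma)$, (6) follows. Under (L), it gives $0<\theta(x,\rho)\le14L\rho^2/(1-\beta)$. Lemma 2.1(i) then yields (7).

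(ii) Small scales are centered by Proposition 3.1(iii). As $\rho\to0$, the left side of (6) stays away from zero by (1), while the right side tends to zero. So, by (i) with $\tau'=\tau$, small scales pass. □

### 4.2 The Algorithm Outline

*Testing* a scale means computing a dominant basis, solving $(\mathcal P_{x,\tau})$ and $(\mathcal Q_{x,\tau})$, and checking (5) at $t=\bar t$. Within an iteration, each scale is tested at most once.

**CRJM pseudocode**

**Step 0: Initialization.** Choose $x=x^0\in S^\circ$ and $\beta\in\,]0,1[$.

**Step 1: Stopping criterion.** Compute $JF(x)$ and put $\tau_i=2^{-i}\|x\|_\infty$ for $i\in\mathbb N$. If $\sigma=0$ at scale $\tau_0$, stop: $x$ is stationary.

**Step 2: Scale search.** If $\tau_0$ is not short, test $\tau_i$ for $i=1,2,4,8,\dots$ until a short scale appears. Then bisect between the last two tested indices to find $i\ge1$ such that $\tau_i$ is short and $\tau_{i-1}$ is not.

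**Step 3: Reduced direction.** Take $d$, $\sigma$ and $\gamma$ from

- (a) the scale $\tau_0$, if it is short;
- (b) otherwise, the scale $\tau_i$, if $\tau_{i-1}$ fails;
- (c) otherwise, the scale $\tau_{i-1}$, which then passes and is not centered.

**Step 4: Steplength.** Choose any $t\ge\bar t$ such that $x+td\ge x/2$, $h(x+td)\le h(x)+\gamma t$, and (5) holds.

**Step 5: Updated point.** Replace $x$ by $x+td$ and return to Step 1.

**Remark 4.1**

1. Step 2 terminates by Lemma 4.1(ii). The bisection only maintains one short and one nonshort endpoint, so no monotonicity in $\tau$ is needed.
2. The selected scale always passes. By Proposition 3.1(ii), $t=\bar t$ is thus admissible in Step 4. Longer steps are optional.
3. A nonstationary starting point $\hat x\in S\setminus S^\circ$ needs one preliminary step. A linear program gives $y\in S^\circ$ with $\ell(\hat x,y)>0$, which exists because $S^\circ$ is dense in $S$. A short step toward $y$ gives $x^0\in S^\circ$ with $F(x^0)<F(\hat x)$.

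At iteration $k$, put $\rho_k=+\infty$ in case (a), and $\rho_k=\sqrt n\,\tau_i$ in cases (b) and (c). In each case, the selected scale is at least the short scale that defines $\rho_k$. So (5) and Propositions 3.1 and 3.2 give
$$F(x^{k+1})<F(x^k)-\beta t_k\sigma_ke,\qquad\sigma_k\ge\frac{\theta(x^k,\rho_k)}{7n},\qquad\|d^k\|\le10\sqrt\Gamma\,\rho_k.\tag{8}$$
By Step 4, we also have
$$h(x^{k+1})-h(x^k)\le\begin{cases}3t_k/2,&\text{in cases (a) and (b)},\\-t_k/2,&\text{in case (c).}\end{cases}\tag{9}$$

### 4.3 Global Convergence

By Lemma 3.2(iv), a finite run ends at a stationary point. For infinite runs, we recover the conclusions of [6, Theorem 4.1], without nondegeneracy, the basis property or (L).

**Theorem 4.1** *Let $F$ be $\mathcal C^1$, and let $(x^k)_k$ be an infinite sequence produced by CRJM from $x^0\in S^\circ$. Then,*

(i) *$x^k\in S^\circ$ and $F(x^{k+1})<F(x^k)$ for all $k$;*

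(ii) *every accumulation point $x^*$ is Pareto KKT-stationary, and $F(x^k)\to F(x^*)$.*

*Proof* (i) This follows from Step 4 and (8).

(ii) Monotonicity and continuity give $F(x^k)\to F(x^*)$. By (8), $\sum_kt_k\sigma_k<+\infty$. Since $t_k\ge\bar t$, also $\sigma_k\to0$.

Suppose that $\ell(x^*,y)>0$ for some $y\in S$. By continuity and (1), there are $c,\delta>0$ such that
$$\theta(x,\rho)\ge c\min(1,\rho)\qquad(x\in S,\ \|x-x^*\|\le2\delta,\ 0<\rho\le+\infty).\tag{10}$$
Let $\mathcal K=\{k:\|x^k-x^*\|\le2\delta\}$. By (8) and (10), all large $k\in\mathcal K$ satisfy
$$\rho_k\le\frac{7n\sigma_k}c<1,\qquad\|x^{k+1}-x^k\|\le\frac{70n\sqrt\Gamma}c\,t_k\sigma_k .$$
Thus $\sum_{k\in\mathcal K}\|x^{k+1}-x^k\|<+\infty$. Choose $k_1$ such that $\|x^{k_1}-x^*\|\le\delta$ and the tail of this series from $k_1$ is at most $\delta$. By induction, every $k\ge k_1$ lies in $\mathcal K$. Hence $x^k\to x^*$ and $\rho_k\to0$.

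Case (a) therefore occurs finitely often. So does case (b): for large $k$, (6) and (10) would give
$$(1-\beta)c\le70\sqrt{n\Gamma}\ \omega\big(x^k,\rho_k/(5\sqrt{n\Gamma})\big),$$
and the right side tends to zero by continuity of $JF$ at $x^*$. All late iterations are thus of type (c), and (9) gives $h(x^k)\to-\infty$. This is impossible for a bounded sequence. □

### 4.4 Iteration Complexity

Under (L), put $\Delta_0=\Delta(x^0)$ and
$$H=\sup_{x\in\Omega\cap S^\circ}\sum_{i=1}^n\ln\frac{x_i}{x_i^0},\qquad K_0=100\,\Gamma H,\qquad M=\frac{10^4\,n\Gamma}{\beta(1-\beta)}.$$
Then $0\le H\le n\ln(R/\min_ix^0_i)$, and $H=0$ if $x^0$ is the analytic center of a bounded $S$. For fixed $\beta$, we have $K_0=O(mnH)$ and $M=O(mn^2)$. A finite run is extended by repeating its last point.

**Theorem 4.2** *Assume (L). Let $(x^k)_k$ be produced by CRJM from $x^0\in S^\circ$, let $K>K_0$ be an integer, and let $0<\varepsilon<\Delta_0$.*

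(i) *Without any convexity,*
$$\min_{k\le K}\Phi(x^k)\le\frac{M\Delta_0}{K-K_0}.$$

(ii) *If $F$ is convex, then $\Delta(x^K)\le\varepsilon$ whenever*
$$K\ge K_0+2M\Big(\ln\frac{\Delta_0}\varepsilon+\frac{LD^2}\varepsilon\Big).$$

(iii) *If $\Phi\ge\kappa\Delta$ on $\Omega$ for some $\kappa>0$, then*
$$\Delta(x^K)\le\Delta_0\exp\Big(-\frac{\kappa(K-K_0)}M\Big).$$
*This applies with $\kappa=1$ if $F$ is affine (taking $L=0$), and with $\kappa=\mu/L$ if each $f_j$ is $\mu$-strongly convex on $S$. In the latter case, $(x^k)_k$ converges to an efficient point $x^*$, and $\|x^K-x^*\|^2\le8\Delta(x^K)/\mu$.*

(iv) *An iteration $k$ with $\Phi(x^k)\ge\varepsilon$ evaluates $JF$ once and tests at most $2\lceil\log_2(k+I)\rceil+2$ scales, where*
$$I=\Big\lceil\log_2\Big(\frac{2R\sqrt{n\Gamma}}{\min_ix_i^0}+\frac{10R}{1-\beta}\sqrt{\frac{nL}\varepsilon}\,\Big)\Big\rceil .$$

*Proof* If the algorithm stops at some $x^k$ with $k\le K$, then $\Phi(x^K)=0$, and the gap estimates in (i)–(iii) are immediate. So we prove them assuming that it does not. Let $\mathcal G$ be the set of iterations $k<K$ of type (a) or (b), and write $\Delta_k=\Delta(x^k)$.

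We first estimate the progress of an iteration $k\in\mathcal G$. In case (a), $\Phi(x^k)\le\theta(x^k,+\infty)$. In case (b), (7) applies. In both cases, (8) gives $\sigma_k\ge(1-\beta)\Phi(x^k)/(49n)$. Hence
$$F(x^{k+1})\le F(x^k)-\alpha_k\Phi(x^k)e,\qquad\alpha_k:=\frac{\beta(1-\beta)}{50n}\,t_k .$$
By the definition of $\Delta$, the sequence $(\Delta_k)_k$ is nonincreasing and
$$\Delta_{k+1}\le\Delta_k-\alpha_k\Phi(x^k)\qquad(k\in\mathcal G).\tag{11}$$

Next we show that these iterations cannot be rare. Let $\Theta=\sum_{k\in\mathcal G}t_k$, and let $\Theta'$ be the sum of the other $t_k$ with $k<K$. By (9),
$$-H\le h(x^K)-h(x^0)\le\tfrac32\Theta-\tfrac12\Theta'.$$
Therefore $K\bar t\le\Theta+\Theta'\le4\Theta+2H$. This gives $\Theta\ge(K-K_0)/(200\Gamma)$, that is,
$$\sum_{k\in\mathcal G}\alpha_k\ge\frac{K-K_0}M.\tag{12}$$

(i) Summing (11) gives $\sum_{k\in\mathcal G}\alpha_k\Phi(x^k)\le\Delta_0$. Apply (12).

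(ii) Suppose that $\Delta_K>\varepsilon$. The function $G(v)=2/v+2LD^2/v^2$ is decreasing on $]0,+\infty[$. By (11) and Lemma 2.1(ii),
$$\alpha_k\le G(\Delta_k)(\Delta_k-\Delta_{k+1})\le\int_{\Delta_{k+1}}^{\Delta_k}G(v)\,dv\qquad(k\in\mathcal G).$$
Summing and using (12), we get
$$\frac{K-K_0}M\le\int_{\Delta_K}^{\Delta_0}G(v)\,dv<2\ln\frac{\Delta_0}\varepsilon+\frac{2LD^2}\varepsilon,$$
which contradicts the condition on $K$.

(iii) By (11), $\Delta_{k+1}\le\exp(-\kappa\alpha_k)\Delta_k$ for $k\in\mathcal G$, and (12) gives the estimate. The values of $\kappa$ come from Lemma 2.1(iii).

In the strongly convex case, let $x^*$ be an accumulation point, which exists since $\Omega$ is compact. It is stationary, by Theorem 4.1 or by the stopping criterion, and hence efficient. Since $F(x^*)\le F(x^K)$, strong convexity gives
$$F\Big(\frac{x^K+x^*}2\Big)\le F(x^K)-\frac\mu8\|x^K-x^*\|^2e .$$
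So $\|x^K-x^*\|^2\le8\Delta(x^K)/\mu$, which tends to zero as $K\to+\infty$.

(iv) By Step 4, $x^k\ge2^{-k}x^0$. Let $i\ge k+I$. Since $\tau_i\le2^{-i}R$, this scale is centered by Proposition 3.1(iii). It also satisfies $98nL\tau_i^2/(1-\beta)^2<\varepsilon$, so it passes by (7). Thus all scales $\tau_i$ with $i\ge k+I$ are short.

Put $J=\lceil\log_2(k+I)\rceil$. Besides $\tau_0$, Step 2 tests at most $J+1$ scales while doubling the index, and at most $J$ while bisecting. □

**Corollary 4.1** *Fix $r$ and $\beta$, and take $t=\bar t$ in Step 4. Let $F$ be affine, $x^0\in S^\circ$, $\Omega$ bounded and $0<\varepsilon<\Delta_0$. Then CRJM finds $x\in\Omega$ with $\Delta(x)\le\varepsilon$ in a number of exact arithmetic operations, square roots included, that is polynomial in $n$, $\ln(R/\min_ix_i^0)$ and $\ln(\Delta_0/\varepsilon)$.*

*Proof* Here $L=0$ and $\Phi=\Delta$, so Theorem 4.2(iii)–(iv) bound the total number of tested scales. By Lemma 3.1, the basis, $V$ and $g$ cost $O(m^2n\log2m)$ operations per scale. The Gram matrix of $g$ and the rows of $V$ costs $O(n)$ more. The two subproblems are then convex quadratic programs of fixed size, which can be solved by enumerating active sets. □

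## 5 Comparison with RJM

We compare the two methods analytically on two families with $r=m=1$ and $n=3$. We run RJM with the continuous scheme [6, (7)]. For a nonbasic index $i$ with reduced gradient component $u_i$, it takes $d_i=-x_iu_i$ if $u_i>0$, and $d_i=-u_i$ otherwise. Its steplength is the largest $t\in\{1,\frac12,\frac14,\dots\}$ that satisfies (5) and does not exceed the largest feasible step $t_f$. We take $\beta=1/4$, as in [6, Sect. 5], and the initial basis $B=\{3\}$.

In both families, $S$ is nondegenerate, and $x_3$ remains the largest variable and is at least 2. So the basis is never changed, and the basis property holds.

**Test 1** For $\delta\in\{\frac13,\frac19,\dots\}$, start from $x^0=(\delta,1,2)$ in
$$\text{Minimize }\ f(x)=x_2-x_3\quad\text{subject to}\quad x_1+\delta x_3=3\delta,\ x\ge0 .$$
The RJM direction is $d=(-x_1/\delta,\,-x_2,\,x_1/\delta^2)$, so $t_f=\delta$ as long as $x_1>0$. Since $\delta$ is not a power of $1/2$, we get $t<\delta$, and $x_1$ stays positive. Thus
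$$\Delta(x^k)\ge x_2^k\ge(1-\delta)^k\ge\tfrac12\qquad\text{for all }k\le1/(2\delta).$$
Here $L=0$, $\Delta_0=2$ and $H\le\ln6$. The bound of Theorem 4.2(iii) for CRJM is therefore independent of $\delta$.

The experiments in [6] backtrack from $t_f$ instead of 1. The next family covers both rules.

**Test 2** For $\delta\in\{\frac14,\frac18,\dots\}$, consider
$$\text{Minimize }\ f(x)=x_2+\tfrac32(x_3-1/\delta)^2\quad\text{subject to}\quad x_1+\delta x_3=2,\ x\ge0 .$$
Write $x_3=1/\delta+\delta\zeta/3$ and $x_1=1-\delta^2\zeta/3$, and start from $\zeta=1/3$, $x_2=1/4$. The reduced gradient is $(-\zeta,1)$. Hence $d=(c\zeta,-x_2,-c\zeta/\delta)$, where $c=1$ if $\zeta>0$ and $c=x_1$ if $\zeta<0$.

For $0<|\zeta|\le4/5$ and $x_2>0$, we have $t_f=1$, so the two rules coincide. A step replaces $\zeta$ by $\zeta(1-3ct/\delta^2)$, and (5) reads
$$\frac t{\delta^2}<\frac{c\zeta^2+x_2}{2c^2\zeta^2}.\tag{13}$$
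Suppose that $\zeta\in[\frac13,\frac25]$ and that $x_2$ stays in $[\frac15,\frac14]$. The right side of (13) lies in $]1,2[$, so $t=\delta^2$, and $\zeta$ becomes $-2\zeta$. At the next iteration, $c=1+2\delta^2\zeta/3\le1.02$, and the right side lies in $]\frac12,1[$. So $t=\delta^2/2$, and the new value is $\zeta(1+2\delta^2\zeta)\in[\zeta,(1+\delta^2)\zeta]$.

By induction, for $k\le1/(5\delta^2)$ we have $x_2^k\ge\frac14(1-\delta^2)^k\ge\frac15$, and $\frac13\le\zeta\le\frac13\exp(\frac1{10})<\frac25$ at even $k$. Consequently
$$\Delta(x^k)\ge\tfrac15\qquad\text{for all }k\le1/(5\delta^2).$$
Here $L=3$ and $\Delta_0<0.26$. On $\Omega$, we have $x_2<0.26$ and $|x_3-1/\delta|<0.42$, which gives $D\le1$ and $H\le1$. The bound of Theorem 4.2(ii) is again independent of $\delta$.

On both families, RJM needs a number of iterations exponential in $\log(1/\delta)$ to reach $\Delta\le1/10$, whereas CRJM needs a bounded number.

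## 6 Conclusions

We modified the reduced Jacobian method by a truncated scaling, a centering term and a search over scales. From a positive feasible point, the resulting method keeps strict descent and global convergence for $\mathcal C^1$ objectives, with no nondegeneracy assumption. For Lipschitz gradients and a bounded level set, it has explicit iteration bounds that are polynomial in the dimensions and contain no condition measure of the constraint matrix.

The constants are worst-case ones, the factor $mn^2$ is not claimed to be sharp, and we have not studied practical performance. We proved convergence of the whole sequence only for strongly convex objectives. Whether these bounds can be combined with the full convergence property of [7] for quasiconvex objectives is left open.
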